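# Correct the Failures, Not the Successes: Global Convergence of Enriched Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hints and process feedback help reinforcement learning find successful rollouts. Without importance correction, however, training on these rollouts need not follow the gradient of any fixed objective. We determine the outcome of such training for log-linear autoregressive policies with binary rewards and any number of correct responses. Our main result is a deterministic inequality. Under compatible function approximation, any bounded update that raises successes and lowers failures makes the policy's own success rate agree with the verifier on the training data, on time average and at a power-law rate. The only further requirement is that the penalized rollouts keep a bounded average perplexity. The guide may be adversarial, the learning rate is arbitrary, and no coverage is assumed. It follows that a clipped importance-weighting rule solves every problem under every useful guide if and only if it corrects failures and leaves a positive floor on the weights of successes. For arbitrary features, we prove that training on successes has this guarantee against all adaptive guides exactly when supervised fine-tuning works on every fixed set of successes.

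## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) receives little signal on problems that the policy rarely solves. *Enrichment* addresses this by drawing rollouts from a guide $q$, such as a hinted copy of the policy or a search steered by a process reward model. The policy $\pi_\theta$ is then updated in the direction

$$
\mathbb E_{x\sim q}\big[\,w(x)\,\nabla_\theta\log\pi_\theta(x)\,\big].
$$

The corrected weight $w=R\,\pi_\theta/q$ recovers the policy gradient for the reward $R$. Practical methods use $w=R$, a group-relative advantage, or a clipped ratio.

Kim and Barke (2026) ask what is gained or lost by correction. They show that a single uncorrected update optimizes a reweighted reward and, for binary rewards, is a step of supervised fine-tuning (SFT) on the guide's successes. They also point out why this does not describe a training run. The guide shares parameters with the policy, so the reweighting changes at every step. We take up the resulting question:

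*When the guide keeps changing, which rollouts must be corrected for the unguided policy to learn to solve its problems?*

The difficulty comes from having many correct responses. The guide can switch among them forever, so the policy need not converge. Shared parameters also let training at one prefix alter the policy at another. The policy can therefore be right at a prefix whenever the guide goes there, and wrong when it goes there by itself.

Section 2 shows that this cannot persist. We bound the total disagreement between the policy and the verifier along every sequence of updates whose signs agree with the reward. The proof rests on a geometric fact: softmax training makes large parameter movements only rarely, however its data are chosen.

Section 3 uses this bound to classify correction rules. The rules that succeed under every guide are those with the asymmetric form proposed by Le Roux et al. (2025). Each of the other rules we consider can drive the success rate of a problem to zero, even in a model that can represent every policy. Section 4 removes the assumption on the features and gives a necessary and sufficient condition for uncorrected training on successes.

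Our results concern fixed features, a finite set of training problems, and time-averaged success rates. The exponents we obtain can be very small. Section 2.2 shows that neither the time average nor the dependence of the exponent on the features can be removed.

## 2 How the Signs of the Weights Determine Learning

**Setting and notation.** There are finitely many problems $p$ and at most $n$ tokens available at each prefix. A response is $x=(p,a_1,\dots,a_l)$, with forced padding after early termination. We write $\mathcal X$ for the set of responses, $p(x)$ for the problem of $x$, and $x_{\le h}$ for its prefix of depth $h$. A response is a *success* if $R(x)=1$ and a *failure* if $R(x)=0$. The policy is

$$
\pi_\theta(a\mid s)\propto \exp\langle\theta,\phi(s,a)\rangle,\qquad \theta\in\mathbb R^d,
$$

and $\pi_\theta(x)$ is the probability of $x$ given its problem. Let $V_\theta(s)$ be the probability of success when $\pi_\theta$ continues the prefix $s$. Then $V_\theta(x)=R(x)$, and $J_\theta(p)=V_\theta(p)$ is the unguided success rate. A subscript $t$ denotes evaluation at $\theta_t$. A *model* consists of the responses, rewards and features.

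A model is **compatible** if, for every $\theta$ and every depth $h<l$, some $\xi\in\mathbb R^d$ satisfies

$$
\langle \xi,\phi(s,a)-\phi(s,b)\rangle=\mathbf 1\{s\text{ has depth }h\}\,\big(V_\theta(sa)-V_\theta(sb)\big)\quad\text{for all }s,a,b. \tag{1}
$$

This is a depth-by-depth form of exact compatible function approximation (Sutton et al., 1999; Agarwal et al., 2021). It holds for every **interpolating** model, meaning one that represents every policy of full support. Tabular policies are interpolating, as are linearized networks with a nonsingular tangent kernel, however strongly the kernel couples different prefixes.

Compatibility can also hold when $d$ is far smaller than the number of prefixes. Suppose a deterministic automaton tracks the depth and determines the reward. It is enough to assign linearly independent features to its state–token pairs.

### 2.1 Bounding disagreement with the verifier

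We study all updates of the form

$$
\theta_{t+1}=\theta_t+\sum_{x\in\mathcal X} w_t(x)\,\nabla\log\pi_{t}(x),\qquad \sum_x|w_t(x)|\le W. \tag{2}
$$

The weights absorb the learning rate, the sampled batch, the advantages and any correction. They are **sign-consistent** if $w_t(x)\ge0$ on successes and $w_t(x)\le0$ on failures. We assume nothing else about how they are chosen.

Fix $\kappa\in(0,1]$ and define

$$
E_T=\sum_{t<T}\sum_x |w_t(x)|\,\big|R(x)-J_t(p(x))\big|,
$$

$$
Q_T=\sum_{t<T}\Big(\sum_{R(x)=1}w_t(x)+\sum_{R(x)=0}|w_t(x)|\,\pi_t(x)^{-\kappa}\Big).
$$

The disagreement $E_T$ charges each trained success the probability that the unguided policy fails the same problem. Trained failures are charged symmetrically. The quantity $Q_T$ is the total training weight, with unlikely failures counted more heavily. For $\kappa=1/l$, the extra factor is the perplexity of the failure.

**Theorem 1.** *Fix a compatible model, $W>0$ and $\kappa\in(0,1]$. There are constants $C<\infty$ and $c\in(0,1)$ such that, for every $\theta_0$, every sign-consistent run of (2) and every $T$,*

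$$
E_T\le C\,(1+\|\theta_0\|^2)^{c}\;Q_T^{\,1-c}. \tag{3}
$$

*For any fixed $\rho>0$, the same holds if each token's term in (2) is multiplied by its own factor in $[\rho,1]$, with $C$ depending also on $\rho$.*

The proof is in Appendices A and B. If penalized rollouts have bounded average perplexity, then $Q_T=O(T)$. Every problem that receives success weight at a steady rate is then solved on time average. Log-perplexity is the negative of the *training typicality* that Kim and Barke track in their experiments, so this condition can be checked during a run.

The initial policy enters (3) only through $\|\theta_0\|^2$. For a fixed model this can be taken to be $O(\log^2(1/\varepsilon_0))$, where $\varepsilon_0$ is the smallest initial token probability. The training time is thus polylogarithmic in $1/\varepsilon_0$.

### 2.2 Interference: why the bound is a power law

The following example shows how a guide can hide an error from training.

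**Example 1 (A mistake that disappears whenever it is trained).** Fix $M\ge1$, let $\theta=(y,u,z)$, and let $\sigma$ be the logistic function. Problem 1 has two responses, both correct, with probabilities $\sigma(y)$ and $\sigma(-y)$. On problem 2 the policy *stops*, which is correct, with probability $\sigma(-u)$. Otherwise it *continues*, and then errs with probability $\sigma(z-My)$. This model is interpolating.

Fix $Y\ge1$. From $y=u=0$ and $z\in[-1,0]$, run the following cycle, which trains only on successes and uses weights at most 1.

1. Put weight 1 on *stop*. This adds at least $\sigma(-1)/2$ to $E_T$ and sets $u=-1/2$.
2. Train on problem 1 until $y=Y$, shortening the last step. Each full step raises $e^y$ by at least $1/2$, so this takes $O(e^Y)$ steps.
3. Put weight $1/(2\sigma(1/2))$ on the correct continuation. This restores $u=0$, lowers $z$ by at most $e^{-MY}$, and raises $y$ by at most 1.
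4. Train on the other response of problem 1 until $y=0$. This takes $O(Y)$ steps.

From $\theta_0=0$ the cycle can be repeated $\lfloor e^{MY}\rfloor$ times. Then $Q_T=O(e^{(M+1)Y})$ and $E_T=\Omega(e^{MY})$. Letting $Y\to\infty$ shows that the exponent in (3) is at most $1/(M+1)$. The final policy still fails problem 2 with probability at least $\sigma(-1)/2$, so no last-iterate bound holds uniformly over guides.

## 3 Deciding Which Enriched Rollouts to Correct

At step $t$, draw $N$ responses to each problem $p$ from a guide $q_{t,p}$, which may depend arbitrarily on the past. For a response $x$, let $r=\pi_t(x)/q_{t,p}(x)$. Give it weight $\eta\psi_+(r)/N$ if it succeeds and $-\eta\psi_-(r)/N$ if it fails. Here $\eta>0$ is the learning rate, and $\psi_+>0$ and $\psi_-\ge0$ are bounded nondecreasing functions on $(0,\infty)$.

Call $\psi$ **floored** if $\inf\psi>0$. Call it **vanishing** if $\psi(r)\le Kr^\alpha$ for some $K,\alpha>0$. Constant positive weights and ratios clipped away from zero are floored. Ratios truncated only from above, their positive powers, and the zero function are vanishing.

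**Theorem 2.** *Suppose that each of $\psi_+$ and $\psi_-$ is floored or vanishing, and fix any $\eta>0$.*

*(i) Let $\psi_+$ be floored and $\psi_-$ vanishing. For every compatible model there are $C,c>0$ with the following property. For every $\theta_0$, every guide, and every problem $p$ on which the guide always succeeds with probability at least $\mu>0$,*

$$
\frac1T\sum_{t<T}\mathbb E\,[1-J_t(p)]\le\frac C\mu\left(\frac{1+\|\theta_0\|^2}{T}\right)^{c}.
$$

*Moreover, $T^{-1}\sum_{t<T}J_t(p)\to1$ almost surely.*

*(ii) In every other case there are an interpolating model, an initialization, and a fixed guide that succeeds on each problem with probability at least $1/2$, such that $J_t(p)\to0$ almost surely for some $p$.*

Part (i) is proved in Appendix B. The next two examples prove part (ii).

### 3.1 Two ways to lose a solvable problem

**Example 2 (Correcting successes).** Suppose $\psi_+(r)\le Kr^\alpha$, and set $M=2/\alpha$. Take $\theta=(y,z)$ and two problems, each with one correct and one wrong token. Their success rates are $\sigma(y)$ and $\sigma(z-My)$. The guide always returns the correct token. Each update adds $a_t-Mb_t$ to $y$ and $b_t$ to $z$, where

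$$
a_t=\eta\,\psi_+(\sigma(y))\,\sigma(-y),\qquad b_t=\eta\,\psi_+(\sigma(z-My))\,\sigma(My-z).
$$

Start from $(0,-H)$, and put $k=\psi_+(1/2)$ and $\bar a=\eta\psi_+(1)$. While $y\ge0$ and $z\le1-H$, we have

$$
a_t\ge \tfrac12\eta k e^{-y},\qquad b_t\le \varepsilon e^{-y}a_t,\qquad \varepsilon=2Ke^{\alpha(1-H)}/k.
$$

Choose $H$ so that $M\varepsilon\le1/2$ and $2\varepsilon e^{\bar a}\le1$. Then $a_t/2\le y_{t+1}-y_t\le\bar a$, and

$$
z_{t+1}-z_t\le 2\varepsilon e^{-y_t}(y_{t+1}-y_t)\le\int_{y_t}^{y_{t+1}}e^{-y}\,dy.
$$

These integrals sum to at most 1, so both conditions persist. Hence $y_t\to\infty$, and the success rate of the second problem tends to zero.

Only ratios $r\le1$ occur here, so the example also covers $\psi_+(r)=r$. In that case the update is the exact policy gradient with zero variance, and no method of variance reduction can prevent the loss.

**Example 3 (Leaving failures uncorrected).** Suppose $0<k\le\psi_\pm\le K$, and choose $M>K/k$. Take one problem with three tokens, whose logits are $0$, $z-My$ and $y$. Only the first is correct, and the guide is uniform on the first two. Writing $\pi_1,\pi_2,\pi_3$ for the current probabilities, the conditional mean increment of $y$ is

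$$
\tfrac\eta2\big[\psi_+\cdot(M\pi_2-\pi_3)+\psi_-\cdot(M(1-\pi_2)+\pi_3)\big]\ge\tfrac\eta2(kM-K)>0.
$$

The increments are bounded, so the martingale strong law gives $y_t\to\infty$. The success rate is at most $\sigma(-y_t)$, and it tends to zero from every initialization.

### 3.2 Dispensing with importance ratios

Theorem 1 never uses the guide's probabilities, which may be unavailable for a search procedure. Consider GRPO (Shao et al., 2024) with one group of size $N\ge2$ per problem and step. Response $i$ has weight $\eta(R_i-\bar R)/(N(s_R+\epsilon))$, where $\bar R$ and $s_R$ are the group's reward mean and standard deviation and $\epsilon>0$. Fix a perplexity threshold, and set to zero the weight of each failure above it.

**Corollary 3.** *Let the model be compatible. Suppose every group for problem $p$ contains a response that succeeds with conditional probability at least $\mu$, and an independent response from $\pi_t$. The other responses are arbitrary. Then, for constants independent of the guide and of $\theta_0$,*

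$$
\frac1T\sum_{t<T}\mathbb E\,\big[(1-J_t(p))^2\big]\le\frac C\mu\left(\frac{1+\|\theta_0\|^2}{T}\right)^{c}.
$$

## 4 Uncorrected Enrichment with Arbitrary Features

Without compatibility, imitating the guide can compete with being correct. This is where correcting successes can help.

**Example 4 (Style against correctness).** Let $d=1$. The first token selects one of two styles with probabilities $\sigma(\theta)$ and $\sigma(-\theta)$. The second token alone determines the reward, and is correct with probability $\sigma(\theta)$. Exact policy gradient reaches success rate 1. Uncorrected training on the correct response in the second style has a stationary point at $\theta=0$, where the success rate is $1/2$.

This failure already occurs for SFT on a fixed dataset. Example 1 suggests that a changing guide might cause lasting failures of its own, in models where SFT always works. The next theorem rules this out. For a set $S$ of successes, write $F_S(\theta)=\sum_{x\in S}\log\pi_\theta(x)$.

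**Theorem 4.** *For an arbitrary model, the following are equivalent.*

*(a) SFT works on every fixed set of successes. That is, whenever $S$ is a set of successes and $\nabla F_S(\theta^{(k)})\to0$, we have $J_{\theta^{(k)}}(p(x))\to1$ for all $x\in S$.*

*(b) Uncorrected training works under every guide. That is, for each $W$ there are $C<\infty$ and $c\in(0,1)$ such that (3) holds for all $\theta_0$, all $T$, and all runs of (2) with nonnegative weights supported on successes.*

The proof is in Appendix C. Under (a), the conclusion of Theorem 2(i) follows for $\psi_-=0$ by the same argument. Theorem 4 thus extends the one-step correspondence between enrichment and SFT to a criterion for whole training runs.

## 5 Discussion and Related Work

**Asymmetric correction.** Correcting only failures is the TOPR rule of Le Roux et al. (2025). For a fixed behavior distribution, they show that its surrogate objective is bounded above, and that a floor on failure weights makes it unbounded. Theorem 2 gives a guarantee on the reward itself, for stochastic updates and changing guides. Osband (2026) suppresses unlikely failures without importance ratios, in the spirit of Corollary 3. Mei and Osband (2026) prove convergence of such gated updates in bandits.

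**Global convergence off-policy.** The closest positive result is due to Mousavi-Hosseini and Erdogdu (2026). They allow adaptive behavior policies in the same policy class. They assume one correct response per problem, separated by a margin, and use no negative weights. In that setting their rates are far better than ours and extend to unseen problems. With several correct responses, no direction separates the successes from one another, and their margin condition fails.

Other analyses treat tabular policies (Laroche and Tachet des Combes, 2021; Arnal et al., 2025), stale self-generated data (Wang et al., 2026), or KL-regularized objectives under coverage (Cao et al., 2026). Joshi et al. (2025) learn from arbitrary correct demonstrations with a different algorithm, built on a finite reward class. We know of no earlier guarantee for gradient training that combines adaptive guides, shared parameters, multiple correct responses and negative weights.

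**Interference.** The mechanisms behind Examples 2 and 3 are known. Schaul et al. (2019) describe plateaus caused by competition between tasks. *Solvable Yet Lost* (arXiv:2612.42525) studies the long-run loss of individual prompts under binary rewards. Example 3 is a form of likelihood displacement (Razin et al., 2025). We include both examples to complete the classification.

**Proof techniques.** Lemma 6 is a quantitative relative of the perceptron cycling theorem (Block and Levin, 1970). Boundedness alone does not suffice here, and Lemma 7 also counts large movements. The elimination procedure in Appendix C follows the idea of facial reduction (Borwein and Wolkowicz, 1981).

## 6 Conclusion

For binary rewards and compatible log-linear policies, enriched training succeeds without approximating the policy gradient. It suffices to get the signs right, keep weight on successes, and stop penalizing failures that the policy no longer produces. For arbitrary features, adaptive training on successes works exactly when SFT on fixed successes does. Learned features, KL regularization, and better rates for structured guides lie outside these results.

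## Appendix A: Large Parameter Movements Are Rare

This appendix does not use compatibility. Fix a sign-consistent run of length $T$, and write $Q=Q_T$ and $A=1+\|\theta_0\|^2$. Constants $C$ may change from line to line. They depend on the model and the fixed parameters of the update, but never on the run or on the scales $L$ and $B$ introduced below.

**Updates as nonnegative combinations.** Let $\Delta$ be the finite symmetric set of vectors $\phi(s,a)-\phi(s,b)$. We may assume that $\|v\|\le1$ on $\Delta$. Indeed, dividing the features by a constant, multiplying $\theta$ by it, and multiplying the weights by its square leaves all policies in the run unchanged. The score is

$$
\nabla\log\pi_\theta(x)=\sum_{h<l}\sum_b\pi_\theta(b\mid x_{\le h})\,\big[\phi(x_{\le h},a_{h+1})-\phi(x_{\le h},b)\big]. \tag{4}
$$

We call the bracketed vectors the *directions of $x$*. The same formula shows that the log-probability of any continuation of any prefix is $l$-Lipschitz in $\theta$. After reversing the directions of failures, (2) becomes

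$$
\theta_{t+1}=\theta_t+\sum_{v\in\Delta}\lambda_{t,v}\,v,\qquad\lambda_{t,v}\ge0,\qquad\sum_v\lambda_{t,v}\le L_0:=\max(1,lW).
$$

Put $y_{t,v}=\langle\theta_t,v\rangle$.

**Separating small logit gaps from large ones.** A *flat* is a subspace spanned by a subset of $\Delta$. Write $P_U$ and $P_U^\perp$ for the orthogonal projections onto a flat $U$ and its complement. Choose $\gamma\in(0,1]$ such that $\|P_U^\perp v\|\ge\gamma$ for every flat $U$ and every $v\in\Delta\setminus U$.

**Lemma 5.** *Let $g\ge1$, $D=(g+1)/\gamma$ and $L>0$. Define*

$$
\Psi_L(\theta)=\max_{U\text{ flat}}\ \big\{\|P_U^\perp\theta\|^2+(D^{\dim U}L)^2\big\}.
$$

*If $U$ attains the maximum and $\beta=D^{\dim U}L$, then $\|P_U\theta\|\le\beta$, and $|\langle P_U^\perp\theta,v\rangle|\ge g\beta$ for every $v\in\Delta\setminus U$.*

*Proof.* Comparison with the flat $\{0\}$ gives the first claim. Comparison with $U+\mathbb Rv$ gives

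$$
\frac{\langle P_U^\perp\theta,v\rangle^2}{\|P_U^\perp v\|^2}\ge(D^2-1)\beta^2.
$$

The second claim follows because $\gamma^2(D^2-1)\ge g^2$. ∎

Unless stated otherwise, we take $g=10$ and $D=11/\gamma$.

**Outward and inward work.** Fix a scale $L\ge L_0$, put $\bar L=D^dL$, and define

$$
o_t=\sum_{v:\ y_{t,v}>L}\lambda_{t,v}\,y_{t,v},\qquad i_t=\sum_{v:\ y_{t,v}<-2\bar L}\lambda_{t,v}\,|y_{t,v}|.
$$

Consider one term of the update, arising from a response $x$ that takes token $a$ at prefix $s$ and from an alternative token $b$. Suppose its vector $v$ has $y=y_{t,v}>0$.

- If $x$ is a success, then $v=\phi(s,a)-\phi(s,b)$ and $\pi_t(b\mid s)\le e^{-y}$. The coefficient is at most $w_t(x)e^{-\kappa y}$.
- If $x$ is a failure, then $v=\phi(s,b)-\phi(s,a)$ and $\pi_t(x)\le\pi_t(a\mid s)\le e^{-y}$. The coefficient is at most $|w_t(x)|\le|w_t(x)|\,\pi_t(x)^{-\kappa}e^{-\kappa y}$.

Each response has at most $l\cdot n$ terms, and $ye^{-\kappa y}\le\kappa^{-1}e^{-\kappa y/2}$. Therefore

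$$
\sum_{t<T}o_t\le Ce^{-\kappa L/2}\,Q. \tag{5}
$$

**Lemma 6.** *For all $0\le t_0\le t_1\le T$,*

$$
\|\theta_{t_1}\|^2+\sum_{t_0\le t<t_1}i_t\le\|\theta_{t_0}\|^2+\bar L^2+3\sum_{t_0\le t<t_1}o_t.
$$

*Proof.* Apply Lemma 5 to $\theta_{t+1}$ at scale $L$, obtaining $U$ and $\beta\in[L,\bar L]$. Let $z_v=\langle P_U^\perp\theta_{t+1},v\rangle$. Using the same flat to bound $\Psi_L(\theta_t)$ from below gives

$$
\Psi_L(\theta_{t+1})-\Psi_L(\theta_t)\le\|P_U^\perp\theta_{t+1}\|^2-\|P_U^\perp\theta_t\|^2\le2\sum_v\lambda_{t,v}z_v.
$$

For every $v$ we have $|z_v-y_{t,v}|\le\beta+L_0\le2\beta$.

If $v\in U$, then $z_v=0$ and $|y_{t,v}|\le2\bar L$, so $v$ does not contribute to $i_t$.

If $v\notin U$, then $|z_v|\ge10\beta$. Hence $y_{t,v}/z_v\in[4/5,6/5]$ and $|y_{t,v}|>L$. It follows that $2z_v\le3y_{t,v}$ when $z_v>0$, and $2z_v\le-|y_{t,v}|$ when $z_v<0$.

Thus $\Psi_L(\theta_{t+1})-\Psi_L(\theta_t)\le3o_t-i_t$. Sum over $t$ and use $\|\theta\|^2\le\Psi_L(\theta)\le\|\theta\|^2+\bar L^2$. ∎

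**Counting large movements.** Set $\Lambda=6D^{2d}$.

**Lemma 7.** *For every $L\ge L_0$, the steps $0,\dots,T-1$ can be partitioned into $\mathcal N(L)$ blocks $[t_0,t_1)$ such that $\|\theta_t-\theta_{t_0}\|\le\Lambda L$ for $t_0\le t\le t_1$, and*

$$
L\,\mathcal N(L)\le C\big(LA+e^{-\kappa L/2}Q\big). \tag{6}
$$

*Proof.* Given the start $t_0$ of a block, apply Lemma 5 to $\theta_{t_0}$ at the larger scale $\bar L$. This gives $U$ and $\beta\in[\bar L,D^{d}\bar L]$. Let $t_1$ be the first later time with $\|\theta_{t_1}-\theta_{t_0}\|>5\beta$, or $T$ if there is none. The radius of the block is at most $5\beta+L_0\le\Lambda L$.

Suppose the block ends by such an exit. We claim that $Z=\sum_{t_0\le t<t_1}(o_t+i_t)$ exceeds $\beta^2/4$.

Let $\zeta=P_U^\perp\theta_{t_0}$. For $t_0\le t<t_1$ and $v\notin U$, we have $|y_{t,v}-\langle\zeta,v\rangle|\le6\beta$ and $|\langle\zeta,v\rangle|\ge10\beta$. So

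$$
|y_{t,v}|\ge\tfrac25|\langle\zeta,v\rangle|\ge4\beta>2\bar L.
$$

Every term with $v\notin U$ is therefore counted in $Z$. Only these terms change $P_U^\perp\theta$, which gives

$$
\|P_U^\perp\theta_{t_1}-\zeta\|\le \frac Z{4\beta},\qquad
\|\zeta\|^2-\|P_U^\perp\theta_{t_1}\|^2\le-2\langle\zeta,\theta_{t_1}-\theta_{t_0}\rangle\le5Z.
$$

Combining the second inequality with Lemma 6,

$$
\|P_U\theta_{t_1}\|^2\le\|P_U\theta_{t_0}\|^2+5Z+\bar L^2+3Z\le2\beta^2+8Z.
$$

If $Z\le\beta^2/4$, then $\|\theta_{t_1}-\theta_{t_0}\|\le2\beta+\beta+\beta/16<5\beta$. This contradicts the exit and proves the claim.

Every block except possibly the last thus has $Z>\bar L^2/4$. By Lemma 6, $\sum_{t<T}(o_t+i_t)\le\|\theta_0\|^2+\bar L^2+4\sum_{t<T}o_t$. Hence

$$
\mathcal N(L)\le5+\frac{4\|\theta_0\|^2+16\sum_{t<T}o_t}{\bar L^2}.
$$

Now (6) follows from (5) and $\bar L\ge L\ge1$. ∎

## Appendix B: Convergence for Compatible Models

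### B.1 Proof of Theorem 1

Define the disagreement at depth $h$ by

$$
E^{(h)}=\sum_{t<T}\sum_x|w_t(x)|\,\big|R(x)-V_t(x_{\le h})\big|.
$$

Then $E^{(l)}=0$, $E^{(0)}=E_T$, and $E^{(h)}\le Q$. We bound $E^{(h)}$ in terms of $E^{(h+1)}$.

**One value function per block.** Fix $h<l$, a scale $L\ge L_0$, and a block $I=[t_0,t_1)$ from Lemma 7. For each prefix $s'$ of depth $h+1$, choose one time in $I$ that maximizes $V_t(s')$ and one that minimizes it. This gives a list of at most $m=2|\mathcal X|$ times. Let $f$ be the average of $V_t$ over the list.

For $e\in\{0,1\}$, every $t\in I$ and every $s'$ of depth $h+1$,

$$
\frac1m\,|e-V_t(s')|\le|e-f(s')|\le \exp(2l\Lambda L)\,|e-V_t(s')|. \tag{7}
$$

To see this, note that $|e-\cdot|$ is affine on $[0,1]$. So $|e-f(s')|$ is the average of $|e-V_{t'}(s')|$ over the list. The list contains a time maximizing this quantity, which gives the lower bound. For the upper bound, $|e-V_\theta(s')|$ is a sum of probabilities of continuations. Each of these changes by a factor of at most $\exp(2l\Lambda L)$ within the block.

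**Testing the updates against it.** By linearity, (1) has a solution $\xi$ with $f$ in place of $V_\theta$. Its left side is a fixed linear map of $\xi$, and its right side has entries in $[-1,1]$. We may therefore take $\|\xi\|\le C$.

Let $s=x_{\le h}$ and $sa=x_{\le h+1}$. By (4),

$$
\langle\xi,\nabla\log\pi_t(x)\rangle=f(sa)-\sum_b\pi_t(b\mid s)f(sb).
$$

Sign-consistency and (7) give

$$
\begin{aligned}
w_t(x)\langle\xi,\nabla\log\pi_t(x)\rangle
&=|w_t(x)|\Big(\sum_b\pi_t(b\mid s)\,|R(x)-f(sb)|-|R(x)-f(sa)|\Big)\\
&\ge|w_t(x)|\Big(\tfrac1m|R(x)-V_t(s)|-\exp(2l\Lambda L)\,|R(x)-V_t(sa)|\Big).
\end{aligned}\tag{8}
$$

Summed over $x$ and $t\in I$, the left side equals $\langle\xi,\theta_{t_1}-\theta_{t_0}\rangle\le CL$. Summing over blocks and applying (6),

$$
E^{(h)}\le C\big(\exp(2l\Lambda L)\,E^{(h+1)}+LA+e^{-\kappa L/2}Q\big).
$$

**Choosing the scale at each depth.** Put $\tau=e^{\kappa L/2}$ and $k=4l\Lambda/\kappa$. Since $L\le\tau^k$,

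$$
E^{(h)}\le C\big(\tau^k(E^{(h+1)}+A)+Q/\tau\big). \tag{9}
$$

We have proved this for $\tau\ge e^{\kappa L_0/2}$. Because $E^{(h)}\le Q$, it holds for all $\tau\ge1$ after enlarging $C$.

If $A>Q$, then (3) follows from $E_T\le Q$. Otherwise let $\delta=A/Q\le1$. Suppose $E^{(h+1)}\le CQ\delta^{c'}$ with $c'\in(0,1]$. Taking $\tau=\delta^{-c'/(k+1)}$ in (9) gives $E^{(h)}\le CQ\delta^{c'/(k+1)}$. Starting from $E^{(l)}=0$ and $c'=1$ proves (3) with $c=(k+1)^{-l}$.

**Token-level factors.** Factors in $[\rho,1]$ preserve all the upper bounds on coefficients used in Appendix A. In (8) they replace $1/m$ by $\rho/m$. Nothing else changes. ∎

### B.2 Proofs of Theorem 2(i) and Corollary 3

In Theorem 2(i) the weights are bounded and sign-consistent. Let $\kappa=\min(\alpha,1)$. Since $\psi_-$ is bounded and vanishing, $\psi_-(r)\le Cr^\kappa$. For each problem, conditionally on the past,

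$$
\mathbb E\big[\psi_-(r)\,\pi_t(x)^{-\kappa}\big]\le C\sum_{x:\ q_{t,p}(x)>0}q_{t,p}(x)^{1-\kappa}\le C|\mathcal X|.
$$

Hence $\mathbb E\,Q_T\le CT$. Keeping only the successes on problem $p$ gives

$$
\mathbb E\,E_T\ge\eta\mu\,(\inf\psi_+)\sum_{t<T}\mathbb E[1-J_t(p)].
$$

Take expectations in (3) and apply Jensen's inequality to obtain the stated bound.

That bound is summable along $T=2^j$, so the average failure rate tends to zero almost surely along this sequence. For $2^{j-1}<T\le2^j$, the average up to $T$ is at most twice the average up to $2^j$. This proves almost sure convergence.

In Corollary 3 the weights are again bounded and sign-consistent, and the threshold gives $Q_T\le CT$ with $\kappa=1/l$. With conditional probability at least $\mu(1-J_t(p))$, the guided response succeeds and the unguided one fails. On this event $1-\bar R\ge1/N$ and $s_R\le1$, so the success has weight at least $\eta/(N^2(1+\epsilon))$. Thus

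$$
\mathbb E\,E_T\ge\frac{\eta\mu}{N^2(1+\epsilon)}\sum_{t<T}\mathbb E\big[(1-J_t(p))^2\big],
$$

and (3) completes the proof. ∎

## Appendix C: From Fixed Datasets to Adaptive Guides

### C.1 Condition (a) implies condition (b)

All weights are on successes, so $Q$ is the total weight and we use Appendix A with $\kappa=1$.

Fix $\xi\in\mathbb R^d$. Call $v\in\Delta$ *tied* if $\langle\xi,v\rangle=0$. Call a response *greedy* if all its directions satisfy $\langle\xi,v\rangle\ge0$. The sets and constants constructed below depend only on the signs of $\xi$ on $\Delta$. There are finitely many sign patterns, so the constants can be chosen uniformly.

**Eliminating responses that force movement.** Let $S_0$ be the set of greedy successes. Suppose some $\zeta_j\in\mathbb R^d$ satisfies both of the following:

- $\langle\zeta_j,v\rangle\ge0$ for every tied direction $v$ of every member of $S_j$;
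- $\langle\zeta_j,v\rangle=1$ for some tied direction $v$ of some $x_j\in S_j$.

Then set $S_{j+1}=S_j\setminus\{x_j\}$. Continue until no such vector exists. This ends at a possibly empty set $S_*=S_{j_*}$, with $j_*\le|\mathcal X|$.

**Lemma 8.** *Under (a), every greedy response to a problem that occurs in $S_*$ is a success.*

*Proof.* Let

$$
F(\vartheta)=\lim_{r\to\infty}F_{S_*}(\vartheta+r\xi)=-\sum_{x\in S_*}\sum_{h<l}\log\sum_{b}e^{-\langle\vartheta,v_{x,h,b}\rangle}.
$$

Here $v_{x,h,b}$ is the direction in (4), and the inner sum runs over the tokens $b$ for which it is tied. Each inner sum includes a term equal to 1. Hence $F(\vartheta)\le\langle\vartheta,v\rangle$ for every tied direction $v$ of $S_*$.

The function $F$ depends only on the projection of $\vartheta$ onto the span of these directions. Since elimination has stopped, each nonzero vector in this span has negative inner product with one of them. By compactness of the unit sphere, $F\to-\infty$ at infinity in the span. So $F$ has a maximizer $\vartheta_*$.

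By (4), $\nabla F_{S_*}(\vartheta_*+r\xi)\to\nabla F(\vartheta_*)=0$. Condition (a) implies that the success rates on the problems of $S_*$ tend to 1 along this ray. Every greedy response has positive limiting probability along the ray, so no greedy response to these problems can be a failure. ∎

**Little weight falls on eliminated responses.** For $B,H>0$, let $\mathcal T(B,H)$ be the set of times $t<T$ at which

$$
|y_{t,v}|\le B\ \text{ for all tied }v,\qquad y_{t,v}\ge H\ \text{ whenever }\langle\xi,v\rangle>0.
$$

Put $\Gamma=2+16\Lambda$. Let $\omega_j(B)$ be the total weight placed on responses outside $S_j$ at times in $\mathcal T(B,\Gamma^{j+1}B)$.

**Lemma 9.** *For $0\le j\le j_*$ and all $B\ge L_0$,*

$$
\omega_j(B)\le C\big(\exp(\Gamma^{j+1}B)\,A+e^{-B}Q\big).
$$

*Proof.* First let $j=0$. At a time in $\mathcal T(B,\Gamma B)$, a non-greedy response has a direction $\phi(s,a)-\phi(s,b)$ with $y_{t,v}\le-\Gamma B$. This remains true when $b$ is replaced by the most likely token at $s$, which has probability at least $1/n$. At scale $L=2B$ we have $2\bar L<\Gamma B$, so the response contributes at least $w_t(x)/n$ to $i_t$. Lemma 6 and (5) give $\omega_0(B)\le C(B^2A+e^{-B}Q)$, which suffices.

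Now assume the claim for some $j<j_*$ and all $B\ge L_0$. Set

$$
B'=\Gamma B/2,\qquad\mathcal T=\mathcal T(B,\Gamma^{j+2}B),\qquad\mathcal T'=\mathcal T(B',\Gamma^{j+1}B').
$$

Take the blocks of Lemma 7 at scale $L=4B$. Within a block, each $y_{t,v}$ varies by at most $8\Lambda B=B'-B$. Every block that meets $\mathcal T$ is therefore contained in $\mathcal T'$.

At a time $t$ in such a block, (4) gives the following lower bounds on $\langle\zeta_j,\nabla\log\pi_t(x)\rangle$.

- If $x\notin S_j$, it is at least $-C$.
- If $x\in S_j$, it is at least $-Ce^{-2B}$. Tied directions contribute nonnegative amounts. Every other direction has $y_{t,v}\ge2B$, so its coefficient is at most $e^{-2B}$.
- If $x=x_j$ and $t\in\mathcal T$, it is at least $e^{-B}/n-Ce^{-2B}$. The alternative token $b$ in the distinguished tied direction maximizes $\langle\xi,\phi(s,\cdot)\rangle$. Its logit at time $t$ is thus within $B$ of the largest, and $\pi_t(b\mid s)\ge e^{-B}/n$.

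Multiply by $w_t(x)$ and sum over $x$ and over the blocks that meet $\mathcal T$. On each block the sum equals $\langle\zeta_j,\theta_{t_1}-\theta_{t_0}\rangle\le CL$. Therefore

$$
\sum_{t\in\mathcal T}w_t(x_j)\le Ce^{B}\big(L\,\mathcal N(L)+e^{-2B}Q+\omega_j(B')\big).
$$

By (6), $L\,\mathcal N(L)\le C(BA+e^{-2B}Q)$. By induction and $B'\ge2B$,

$$
\omega_j(B')\le C\big(\exp(\Gamma^{j+2}B/2)\,A+e^{-2B}Q\big).
$$

Finally, $\omega_{j+1}(B)\le\omega_j(B')+\sum_{t\in\mathcal T}w_t(x_j)$. Combining these bounds proves the claim for $j+1$. ∎

**Covering all times.** Let $G=\Gamma^{|\mathcal X|+1}$. At a time in $\mathcal T(B,GB)$, each non-greedy response has probability at most $e^{-B}$. By Lemma 8, the failure rate on every problem of $S_*$ is then at most $|\mathcal X|e^{-B}$. Lemma 9 bounds the weight outside $S_*$. So for $B\ge L_0$, the times in $\mathcal T(B,GB)$ contribute at most

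$$
C\big(e^{GB}A+e^{-B}Q\big) \tag{10}
$$

to $E_T$.

Fix $L\ge L_0$. For each $t$, apply Lemma 5 to $\theta_t$ with $g=G+1$, and write $\tilde D=(G+2)/\gamma$. With $\xi=P_U^\perp\theta_t$, the lemma shows that $t\in\mathcal T(\beta,G\beta)$ for some $\beta\in\{L,\tilde DL,\dots,\tilde D^dL\}$. Summing (10) over these scales and all sign patterns gives

$$
E_T\le C\big(e^{kL}A+e^{-L}Q\big),\qquad k=G\tilde D^d.
$$

Since $E_T\le Q$, this extends to all $L\ge0$ after enlarging $C$. If $A\le Q$, choose $e^L=(Q/A)^{1/(k+1)}$ to obtain (3) with $c=1/(k+1)$. If $A>Q$, then (3) is immediate. ∎

### C.2 Condition (b) implies condition (a)

Suppose (a) fails. Then there are $S$, a problem $p$ occurring in $S$, and $\varepsilon>0$ such that $\nabla F_S(\theta^{(k)})\to0$ and $J_{\theta^{(k)}}(p)\le1-\varepsilon$ along some sequence. Pass to a subsequence on which every $\langle\theta^{(k)},v\rangle$, for $v\in\Delta$, converges in $[-\infty,\infty]$.

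**Replacing the sequence by a ray.** Let $U$ be the span of the vectors with finite limits. Then $P_U\theta^{(k)}$ converges to some $\vartheta$. Take $\xi=P_U^\perp\theta^{(k)}$ for one large $k$. This vector is orthogonal to $U$, and on each $v\in\Delta\setminus U$ it has the sign of the corresponding infinite limit.

As $r\to\infty$, the next-token probabilities at $\vartheta+r\xi$ therefore converge exponentially fast to the same limits as those at $\theta^{(k)}$. By (4), $\nabla F_S$ is linear in these probabilities. Hence $\|\nabla F_S(\vartheta+r\xi)\|=O(e^{-c'r})$ for some $c'>0$.

**A run that stays near the ray.** Start at $\theta_0=\vartheta+r\xi$, and put constant weight $\eta$ on each member of $S$. The function $F_S$ is concave with bounded Hessian, so we can choose $\eta$ with $-I\preceq\eta\nabla^2F_S\preceq0$. Then

$$
\nabla F_S(\theta_{t+1})=(I+\eta\bar H_t)\nabla F_S(\theta_t),
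$$

where $\bar H_t$ is the average Hessian along the step. The gradient norm thus never increases.

Over $T=\lceil r^3\rceil$ steps, the parameters move by $O(r^3e^{-c'r})=o(1)$. Since $J_\theta(p)$ is Lipschitz in $\theta$, we get $E_T\ge\eta\varepsilon T/2$ for large $r$. But $Q_T=\eta|S|T$ and $\|\theta_0\|=O(r)$, so (3) would give $E_T=O(r^{2c}T^{1-c})=o(T)$. Hence (b) fails. ∎
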